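\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\clip}{\operatorname{clip}}
\newcommand{\walk}{\operatorname{walk}}
\newcommand{\jump}{\operatorname{jump}}
\newcommand{\SpikeTrim}{\textnormal{\textsc{SpikeTrim}}\xspace}
\newcommand{\SpikeLock}{\textnormal{\textsc{SpikeLock}}\xspace}
\newcommand{\SIF}{\textnormal{\textsc{SIF}}\xspace}

\begin{document}
\begin{frontmatter}

\title{A Sharp Drift Threshold for Exact Byzantine Agreement over an Affine Spike-Time Interface}
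\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tiles of a neuromorphic system may have to align replicas of a scalar in \([0,1]\) while up to \(f\) of \(n\ge3f+1\) tiles are Byzantine. Each tile sends one spike per epoch, and the spike time encodes its current replica with error at most \(\rho\), where \(0<\rho<1/2\). Ferdowsi, DehghanChenary, Tierney, and Aral bound the asymptotic disagreement by \(2\rho(n-2f)/(n-3f)\), with replicas that can drift in every epoch. Midpoint rules from clock synchronization give \(4\rho\).

We reduce the disagreement to zero on the same interface. For every \(\delta\in(\rho,2\rho]\), the deterministic protocol \SpikeLock makes all correct replicas permanently equal within \(O(b+\log(1/\rho))\) epochs from any state, where \(b\le f\) is the actual number of faults. It keeps one-step robust validity, uses the epoch identifiers of the interface, and stores only the replica. Replicas stay within \(\delta\) of the input range, and within \(2\delta\) of the range left by a transient corruption.

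The threshold \(\rho\) is sharp. If \(f\ge1\) and the permitted drift is \(\delta<\rho\), every deterministic protocol with this encoding has worst-case asymptotic disagreement at least \(2(\rho-\delta)/(1+2\rho)\). For \(n<4f\), the bound rises to \(4(\rho-\delta)/(1+4\rho)\). A second protocol, which needs memory and an uncorrupted start, comes arbitrarily close to \(4(\rho-\delta)\).
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

A neuromorphic processor is divided into tiles, and several tiles may hold copies of one slow control value, such as a threshold reference. Tiles with different copies treat the same input differently. Ferdowsi, DehghanChenary, Tierney, and Aral~\cite{FDTA} ask how the copies can be aligned when spike times are the only payload and \(f\) of the \(n\) senders may be Byzantine. Their Spike-time Interface for Faults, \SIF, gives a receiver one reading per sender and epoch. A reading of a correct sender differs from that sender's replica by at most \(\rho\).

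Their protocol \SpikeTrim applies a trimmed mean to the readings. Its main guarantee~\cite[Theorem~6.4]{FDTA} holds for \(n\ge3f+1\) and any starting state. Each update stays within \(\rho\) of the current correct range, a property called robust validity. The width of that range is asymptotically at most
\begin{equation}
  \Phi_\rho=\min\left\{1,\frac{2\rho(n-2f)}{n-3f}\right\}.
  \label{eq:old}
\end{equation}
At \(n=3f+1\), this multiplies the timing error by \(2(f+1)\). The replicas can also move away from the inputs by \(\rho\) per epoch~\cite[Remark~5.3]{FDTA}. We call the total displacement from the input range the \emph{drift}. Any improvement of Equation~\eqref{eq:old} has to control it.

\begin{observation}[Agreement needs a drift bound]
Let every tile ignore its readings and move toward \(1/2\) by at most \(\rho\) per epoch. This rule has robust validity and reaches range zero, but its result does not depend on the inputs.
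\end{observation}

A stronger benchmark than Equation~\eqref{eq:old} comes from clock synchronization. Transferred to this model, the differential midpoint rule of Fetzer and Cristian~\cite{FCalg} has asymptotic range \(4\rho\) and no drift. We show that a total drift just above \(\rho\) removes the remaining disagreement, and that no drift below \(\rho\) does. Table~\ref{tab:compare} compares the guarantees.

\begin{table}[t]
\centering
\caption{Upper bounds for \(n\ge3f+1\) and \(0<\rho<1/2\). Drift is measured from an uncorrupted start, and \(\varepsilon>0\) is arbitrary.}
\label{tab:compare}
{\footnotesize
\begin{tabular}{llll}
\toprule
Rule & Asymptotic range & Drift & Self-stabilizing\\
\midrule
\SpikeTrim~\cite{FDTA} & \(2\rho(n-2f)/(n-3f)\) & \(\rho\) per epoch & yes\\
Midpoint~\cite{WL,KL} & \(4\rho\) & \(\rho\) per epoch & yes\\
Differential midpoint~\cite{FCalg} & \(4\rho\) & \(0\) & yes\\
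\midrule
Theorem~\ref{thm:main} & \(0\), in finite time & any \(\delta\in(\rho,2\rho]\) & yes\\
Theorem~\ref{thm:tradeoff} & \(4(\rho-\delta)+\varepsilon\) & any \(\delta\in[0,\rho)\) & no\\
\bottomrule
\end{tabular}}
\end{table}

\begin{example}[Seven tiles]
Take \(n=7\), \(f=2\), and \(\rho=0.025\). Equation~\eqref{eq:old} gives \(0.15\), and the midpoint rules give \(0.1\). With drift \(0.026\), our protocol makes the correct replicas identical within \(91\) epochs. With drift \(0.02\), the infimum of the achievable range bounds is exactly \(0.02\).
\end{example}

\noindent
There are three contributions. All assume \(n\ge3f+1\) and \(0<\rho<1/2\), and all concern deterministic protocols whose spike encodes the current replica.

\begin{enumerate}
\item \textbf{Exact self-stabilizing agreement.} For \(\rho<\delta\le2\rho\), \SpikeLock reaches a common constant value within \(9(b+\lceil\log_2(1/\delta)\rceil)+19\) epochs, where \(b\) is the actual number of faults. It has robust validity. Its drift is at most \(\delta\), and less than \(2\delta\) after a corruption. The replica is its only stored variable. It reads the \SIF epoch identifier, which private counters can replace at the cost of an exponential recovery bound.

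\item \textbf{A lower bound that allows memory.} For \(f\ge1\), drift \(\delta<\rho\) forces an asymptotic range of at least \(2(\rho-\delta)/(1+2\rho)\). The protocol may use labels, epoch numbers, raw timestamps, and unlimited memory.

\item \textbf{The tradeoff below the threshold.} From an uncorrupted start, drift \(\delta<\rho\) suffices for any range bound above \(4(\rho-\delta)\). For \(n<4f\), this is optimal up to the factor \(1+4\rho\). That case includes optimal resilience \(n=3f+1\) for every \(f\ge2\).
\end{enumerate}

Values more than \(2\rho\) apart can be told apart without error, so a lattice is a natural starting point. It does not reduce the task to digital consensus. A tile can send information only by changing the replica that is supposed to settle. Each such change is limited by robust validity and by the drift budget, and Byzantine tiles must be unable to provoke further changes after agreement. Near the threshold, the permitted interval may hold only two distinguishable values. \SpikeLock therefore keeps a third, undecided status as a small private offset from a lattice point.

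\medskip
\noindent\emph{Paper organization.} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} fixes the model. Sections~\ref{sec:lattice} and~\ref{sec:protocol} give the decoder and the protocol. Section~\ref{sec:analysis} proves exact agreement. Section~\ref{sec:tradeoff} treats drift below the threshold. Section~\ref{sec:discussion} covers costs and limitations.

\section{Related work}
\label{sec:related}

\subsection{Approximate agreement with reading errors}

Dolev et al.~\cite{DLPSW} introduced Byzantine approximate agreement by trimming. Bounded reading errors have mainly been studied for clocks. The fault-tolerant midpoint of Welch and Lynch~\cite{WL} halves the range and adds \(2\rho\) in each step, as analyzed also in~\cite{KL}. Fetzer and Cristian obtain the same limit \(4\rho\) without added drift~\cite{FCalg}. They prove it optimal among convergence-function algorithms with optimal drift rate~\cite{FClow}. Their results are the closest to ours and correspond to the endpoint \(\delta=0\) of our tradeoff. Our second protocol uses their update as a subroutine. Lee and Abbas~\cite{LA} keep imprecisely observed vector states inside the initial convex hull and obtain approximate consensus.

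Our lower bound uses a chain of views in the manner of Fekete~\cite{Fekete}. It hides differences inside the reading error, as in the shifting argument of Lundelius and Lynch~\cite{LL}. The additional step is an induction in which the drift guarantee itself keeps the whole chain valid forever.

\subsection{Exact agreement and self-stabilization}

The rotating leader comes from the phase-king method of Berman, Garay, and Perry~\cite{BGP}. Stolz and Wattenhofer~\cite{SW} test a leader's proposal against locally trimmed bounds, and we use the same idea. Self-stabilizing counting is studied in~\cite{DW,LR}, and Lenzen and Loss~\cite{LenzenLoss} obtain stabilization time linear in the actual number of faults. Counters with coprime periods appear in the work of Dolev and Welch~\cite{DW}. All these protocols exchange exact messages that are separate from their outputs.

\subsection{Communication through visible states}

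Separating code points by more than twice the error is a basic zero-error code~\cite{Shannon}. Mobile robots can encode messages in their movements~\cite{DDPS}. Korman and Vacus~\cite{KV} study self-stabilizing information spreading among agents that reveal only their opinions. We know of no earlier result that determines the drift needed for exact Byzantine agreement when only noisy states are visible.

\section{The spike-time interface and agreement task}
\label{sec:model}

\subsection{Nodes, epochs, and readings}

We use the model of~\cite{FDTA}. The nodes have labels \(1,\dots,n\). A fixed set of \(b\le f\) nodes is Byzantine, and \(n\ge3f+1\). The lower layer provides epoch boundaries, the epoch identifier \(r\), unforgeable sender labels, and all-to-all visibility.

A correct node \(j\) holds a replica \(x_j(r)\in[0,1]\). In epoch \(r\) it fires once, at time \(rT+g+Lx_j(r)\). Here \(T\) is the epoch length, \(g\) is a guard, and \(L=T-2g\). After subtracting known offsets and dividing by \(L\), receiver \(i\ne j\) obtains the \emph{normalized timestamp}
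\[
  t_{ij}(r)=x_j(r)+e_{ij}(r),\qquad |e_{ij}(r)|\le\rho=\omega/L,
\]
where \(\omega\) is the residual timing uncertainty. We assume \(0<\rho<1/2\) throughout. An adversary chooses the errors separately for each link and epoch. Byzantine nodes may behave arbitrarily toward each receiver. In particular, they can produce any normalized timestamp in \([0,1]\).

The transfer theorem~\cite[Theorem~5.1]{FDTA} states that \SIF gives each correct receiver \(i\) exactly one \emph{reading} \(y_{ij}(r)\in[0,1]\) for every label \(j\), and that
\begin{equation}
  |y_{ij}(r)-x_j(r)|\le\rho\qquad\text{for every correct }j.
  \label{eq:reading}
\end{equation}
The own entry is \(y_{ii}(r)=x_i(r)\). Our protocols use only these readings. Our lower bounds also allow access to the timestamps.

\subsection{Normal starts, recovery, and drift}

An epoch is \emph{clean} if the interface works as described. In a \emph{normal execution}, all epochs from \(0\) onward are clean, all variables are properly initialized, and \(x_i(0)\) is the input of node \(i\). After a transient corruption, all epochs from some \(r_0\) onward are clean, and the local states at \(r_0\) are arbitrary, with replicas clipped to \([0,1]\). A normal execution has \(r_0=0\). Let \(m(r)\) and \(M(r)\) be the smallest and largest correct replicas, and let \(R(r)=M(r)-m(r)\).

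\begin{definition}[Affine protocols]
An \emph{affine protocol} is a deterministic protocol in which each correct node communicates only through the spike described above. It has \emph{robust validity} if
\[
  x_i(r+1)\in[m(r)-\rho,M(r)+\rho]\cap[0,1]
\]
for every correct \(i\) and every clean epoch \(r\). It has \emph{drift at most \(\delta\)} if, in every normal execution, all correct replicas stay in \([m(0)-\delta,M(0)+\delta]\) forever.
\end{definition}

We write \(\clip(t,a,c)=\min\{c,\max\{a,t\}\}\) for \(a\le c\). This point lies between \(t\) and any given point of \([a,c]\). We also need a standard fact about trimming.

\begin{lemma}[Trimmed extremes]
\label{lem:trim}
Consider one real entry per label. Let \(y^-\) be the \((f+1)\)-th smallest entry and \(y^+\) the \((f+1)\)-th largest. Among the entries of correct labels, let \(y_{\min}\), \(y^*\), and \(y_{\max}\) be the smallest, the \((f+1)\)-th smallest, and the largest. Then
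\[
  y_{\min}\le y^-\le y^*\le y^+\le y_{\max}.
\]
\end{lemma}

\begin{proof}
Any \(f+1\) entries include a correct one, which gives the outer inequalities. There are at least \(2f+1\) correct entries. Hence at least \(f+1\) entries are at most \(y^*\), and at least \(f+1\) are at least \(y^*\).
\end{proof}

\section{One-spike lattice decoding}
\label{sec:lattice}

In Sections~\ref{sec:lattice} to~\ref{sec:analysis}, fix \(\delta\in(\rho,2\rho]\) and put \(\lambda=\delta-\rho\in(0,\rho]\). Define the lattice
\[
  \Gamma=\gamma+2\delta\mathbb Z,\qquad
  \gamma=\frac12-\delta\left\lfloor\frac1{2\delta}\right\rfloor\in[0,\delta).
\]
The \emph{cell} of \(v\in\Gamma\) is the half-open interval \((v-\delta,v+\delta]\). Let \(Q(x)\) be the lattice point whose cell contains \(x\), and let \(U(x)\) be the smallest lattice point that is at least \(x\). The map \(Q\) is nondecreasing. Since \(Q(0)=\gamma\) and \(Q(1)=1-\gamma\), it maps \([0,1]\) into itself.

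Call \(x\) \emph{legible} if \(-\lambda<x-Q(x)\le\lambda\). The \emph{settling map} is
\[
  S(x)=\clip(Q(x),x-\rho,x+\rho).
\]

\begin{lemma}[Exact cell decoding]
\label{lem:cells}
\leavevmode
\begin{enumerate}
\item[(a)] If \(x\) is legible and \(|y-x|\le\rho\), then \(Q(y)=Q(x)\).
\item[(b)] For every \(x\), the point \(S(x)\) lies between \(x\) and \(Q(x)\) and is legible. Moreover, \(S(S(x))=Q(x)\).
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \(\lambda+\rho=\delta\). For part (b), put \(d=x-Q(x)\in(-\delta,\delta]\). The offset \(S(x)-Q(x)\) is zero if \(|d|\le\rho\). It is \(d-\rho\in(0,\lambda]\) if \(d>\rho\), and \(d+\rho\in(-\lambda,0)\) if \(d<-\rho\). Since \(\lambda\le\rho\), a second application removes the offset.
\end{proof}

For \(v\in\Gamma\), the replicas \(v\) and \(v+\lambda\) are both decoded as \(v\) by every receiver. Their owner can still tell them apart. The protocol uses \(v+\lambda\) to record that the next lattice point \(v+2\delta\) is also acceptable.

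\section{The \SpikeLock protocol}
\label{sec:protocol}

Epochs are grouped into \emph{phases} of nine \emph{slots}, and the leader changes with every phase. A node with replica \(x\) and trimmed extremes \(y^-\) and \(y^+\) has two ways to approach a target \(t\):
\begin{align*}
  \walk(t)&=\clip(t,\,x-\rho,\,x+\rho),\\
  \jump(t)&=\clip(t,\,\min\{x,y^-\},\,\max\{x,y^+\}).
\end{align*}
A walk is short and needs no support from the readings. A jump can be long but goes only as far as the readings justify. Both end between \(x\) and \(t\).

\begin{algorithm}[ht]
\caption{\SpikeLock at correct node \(i\) in epoch \(r\)}
\label{alg:lock}
\begin{algorithmic}[1]
\State \(x\gets\clip(x_i(r),0,1)\)
\State Fire at time \(rT+g+Lx\) and collect the readings \(y_{i1},\dots,y_{in}\)
\State Let \(y^-\) and \(y^+\) be the \((f+1)\)-th smallest and largest readings
\State \(s\gets r\bmod9\) and \(\kappa\gets1+(\lfloor r/9\rfloor\bmod n)\) \Comment{slot and leader}
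\State \(q^-\gets Q(y^-)\), \(q^+\gets Q(y^+)\), and \(w\gets Q(y_{i\kappa})\)
\If{\(s\in\{0,1,3\}\) or (\(s=5\) and \(i=\kappa\))}
  \State \(x\gets\walk(Q(x))\) \Comment{settle}
\ElsIf{\(s=2\)}
  \State \(x\gets\jump((q^-+q^+)/2)\) \Comment{halve the range}
\ElsIf{\(s=4\) and \(i=\kappa\)}
  \State \(x\gets\jump(q^+)\) \Comment{propose}
\ElsIf{\(s\in\{6,7\}\) and \(w>Q(x)\)}
  \State \(x\gets\walk(U(x))\) \Comment{follow upward}
\ElsIf{\(s=8\)}
  \State \(x\gets\jump(\min\{Q(x),\max\{w,q^-\}\})\) \Comment{follow downward}
\EndIf
\State \(x_i(r+1)\gets x\)
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:lock} gives the full rule. A node on the lattice has \(U(x)=x\), so no leader can pull it upward. A leader can pull it downward only as far as \(q^-\). These two restrictions give safety in every slot.

\begin{lemma}[Robust validity and invariance]
\label{lem:safety}
\SpikeLock has robust validity. Moreover, let \(A\le B\) be lattice points. If all correct replicas lie in \([A,B]\) at the start of a clean epoch, they also do at its end. Both statements remain true if every node uses arbitrary values of \(s\) and \(\kappa\).
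\end{lemma}

\begin{proof}
Every target lies in \([0,1]\). For \(U(x)\), this holds because \(w>Q(x)\) implies \(x\le U(x)\le w\). For the other targets, it holds because \(Q\) maps \([0,1]\) into itself. A walk changes the replica by at most \(\rho\). By Equation~\eqref{eq:reading} and Lemma~\ref{lem:trim}, both \(y^-\) and \(y^+\) lie in \([m(r)-\rho,M(r)+\rho]\), and so does the result of a jump. This proves robust validity.

Now let all correct replicas lie in \([A,B]\). Then \(y^\pm\in[A-\rho,B+\rho]\), and \(\rho<\delta\) gives \(q^\pm\in[A,B]\). The points \(Q(x)\) and \(U(x)\) also lie in \([A,B]\). The target in slot~8 lies between \(\min\{Q(x),q^-\}\) and \(Q(x)\), whatever the value of \(w\). Thus every target lies in \([A,B]\), and so does the new replica.
\end{proof}

The case \(A=B\) shows that agreement on a lattice point is permanent.

\section{Exact convergence and agreement-layer self-stabilization}
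\label{sec:analysis}

It remains to show progress. Each phase roughly halves the range until it is at most two lattice steps, whoever leads. Correct leaders then remove the rest.

Consider a phase of clean epochs. By Lemma~\ref{lem:cells}(b), all correct replicas are lattice points after slot~1. At that moment, let \(A\), \(v\), and \(B\) be the smallest, the \((f+1)\)-th smallest, and the largest of them. Define the integers
\[
  \alpha=\frac{v-A}{2\delta},\qquad \beta=\frac{B-v}{2\delta}.
\]
The \emph{width} of the phase is \(\alpha+\beta\). The phase is \emph{central} if \(\alpha\le1\) and \(\beta\le1\).

\subsection{Contraction on the lattice}

\begin{lemma}[Halving]
\label{lem:halve}
Let \(\mu_i\) be the target of correct node \(i\) in slot~2. Then
\begin{equation}
  \mu_i\in(v+\delta\mathbb Z)\cap[v-\alpha\delta,\,v+\beta\delta].
  \label{eq:mu}
\end{equation}
After slot~3, the replica of \(i\) equals \(\mu_i\) if \(\mu_i\in\Gamma\), and \(\mu_i-\delta+\lambda\) otherwise. The next phase has width at most \(\lceil\alpha/2\rceil+\lceil\beta/2\rceil\).
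\end{lemma}

\begin{proof}
In slot~2 every correct replica is a lattice point, so \(Q(y_{ij})=x_j\) for all correct \(j\). Lemma~\ref{lem:trim} and the monotonicity of \(Q\) give \(A\le q^-\le v\le q^+\le B\). Since \(\mu_i=(q^-+q^+)/2\), Equation~\eqref{eq:mu} follows.

Suppose \(q^-=q^+\), so that \(\mu_i\in\Gamma\). By Lemma~\ref{lem:trim}, the interval \([y^-,y^+]\) contains a reading \(y_{ij}\) of a correct node \(j\). Then \(x_j=Q(y_{ij})=\mu_i\), and hence \(|y_{ij}-\mu_i|\le\rho\). The jump ends between \(\mu_i\) and \(y_{ij}\). Slot~3 therefore brings the replica to \(\mu_i\).

Suppose \(q^-<q^+\). Then
\[
  y^-\le q^-+\delta\le\mu_i\le q^+-\delta<y^+,
\]
so the jump ends exactly at \(\mu_i\). If \(\mu_i\in\Gamma\), slot~3 changes nothing. Otherwise \(\mu_i\) is the upper endpoint of the cell of \(\mu_i-\delta\), and slot~3 moves the replica to \(\mu_i-\rho=\mu_i-\delta+\lambda\).

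After slot~3, all correct replicas thus lie between the lattice points \(v-2\delta\lceil\alpha/2\rceil\) and \(v+2\delta\lceil\beta/2\rceil\). Lemma~\ref{lem:safety} keeps them there.
\end{proof}

\subsection{Agreement under a correct leader}

\begin{lemma}[Locking]
\label{lem:lock}
At the end of a central phase with a correct leader, all correct replicas lie in one cell.
\end{lemma}

\begin{proof}
Put \(u=v-2\delta\). Equation~\eqref{eq:mu} gives \(\mu_i\in\{v-\delta,v,v+\delta\}\). After slot~3, every correct replica therefore belongs to
\begin{equation}
  \{u+\lambda,\ v,\ v+\lambda\}.
  \label{eq:three}
\end{equation}
These points are legible. Let \(z\) be the leader's value of \(q^+\) in slot~4. Lemmas~\ref{lem:trim} and~\ref{lem:cells}(a) give \(z\in\{u,v\}\).

The leader's jump ends between \(z\) and its value of \(y^+\), and hence in the cell of \(z\). Slot~5 makes its replica legible in that cell. The leader does not move in slots~6 and~7, because its own reading is exact. Every correct node thus computes \(w=z\) in slots~6, 7, and~8. The other correct nodes do not move in slots~4 and~5.

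Suppose \(z=v\). A node at \(u+\lambda\) walks to \(u+\delta\) in slot~6. This point is still in the cell of \(u\), so the node walks on to \(u+\delta+\rho\) in slot~7. That point is in the cell of \(v\). The remaining correct nodes are already in the cell of \(v\) and do not move in these two slots. In slot~8 every target equals \(v\), so all correct replicas stay in that cell.

Suppose \(z=u\). In slot~4, at least \(n-f\) of the leader's readings were decoded to values at most \(u\). At least \(n-2f\ge f+1\) of them came from correct nodes. By Equation~\eqref{eq:three}, these nodes were at \(u+\lambda\). No correct node moves in slots~6 and~7, since \(w=u\le Q(x)\). At the start of slot~8, all correct replicas are therefore legible and lie in the cells of \(u\) and \(v\). At least \(f+1\) of them lie in the cell of \(u\), because only the leader has moved and it is now in that cell. Every correct node thus has \(q^-=u\) and target \(u\). Its jump ends between \(u\) and \(y^-\), and hence in the cell of \(u\).
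\end{proof}

\begin{theorem}[Exact agreement-layer self-stabilization]
\label{thm:main}
Assume \(n\ge3f+1\), \(0<\rho<1/2\), and \(\rho<\delta\le2\rho\). Let \(b\le f\) nodes be Byzantine, let all epochs from \(r_0\) onward be clean, and put
\[
  K_b=9\bigl(b+\lceil\log_2(1/\delta)\rceil\bigr)+19.
\]
From any replicas at epoch \(r_0\), \SpikeLock has robust validity and the following properties.
\begin{enumerate}
\item[(a)] There is a lattice point \(x^*\) such that \(x_i(r)=x^*\) for all correct \(i\) and all \(r\ge r_0+K_b\).
\item[(b)] For all correct \(i\) and all \(r\ge r_0\), we have \(m(r_0)-2\delta<x_i(r)<M(r_0)+2\delta\).
\item[(c)] In a normal execution, \(m(0)-\delta\le x_i(r)\le M(0)+\delta\) for all correct \(i\) and all \(r\).
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:safety} gives robust validity. Applied to the smallest interval with lattice endpoints that contains \([m(r_0),M(r_0)]\), it also gives (b). In a normal execution, the first two epochs move each replica monotonically to \(Q(x_i(0))\), which is within \(\delta\) of the input. The lemma then applies with \(A=Q(m(0))\) and \(B=Q(M(0))\). This proves (c).

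For (a), note that a phase begins at most eight epochs after \(r_0\). Number the phases from there, starting at zero, and let \(W_k\) be the width of phase \(k\). We have \(W_0\le1/(2\delta)\), and Lemma~\ref{lem:halve} gives
\[
  W_{k+1}\le\min\{W_k,\ W_k/2+1\}.
\]
Put \(\Lambda=\lceil\log_2(1/\delta)\rceil\ge1\). Then \(W_{\Lambda-1}-2\le(W_0-2)/2^{\Lambda-1}<1\). Widths are integers, so \(W_k\le2\) for all \(k\ge\Lambda-1\).

A phase of width at most two is central unless \(\{\alpha,\beta\}=\{0,2\}\). In that case all later phases have width at most one and are central. So at most one phase from \(\Lambda-1\) onward is not central.

At least two of the \(b+2\) phases \(\Lambda-1,\dots,\Lambda+b\) have correct leaders. This is clear if \(b=0\), and otherwise their leaders are distinct because \(b+2\le n\). One of these two phases is central. By Lemma~\ref{lem:lock}, it ends with all correct replicas in one cell. Two epochs later they equal the lattice point of that cell, and Lemma~\ref{lem:safety} keeps them there. The total number of epochs is at most \(8+9(\Lambda+b+1)+2=K_b\).
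\end{proof}

\begin{remark}[Resilience and time]
Deterministic synchronous binary Byzantine agreement among \(n\ge f+2\) nodes without signatures requires \(n\ge3f+1\)~\cite{PSL} and \(f+1\) rounds in the worst case~\cite{FL}. An affine protocol with drift below \(1/2\) that always has \(R(K)=0\) solves this problem in \(K\) rounds. Each node starts from its bit and compares \(x_i(K)\) with \(1/2\). For \(\delta<1/2\), the resilience in Theorem~\ref{thm:main} is therefore optimal. Its worst-case time is optimal up to a constant factor when \(\log(1/\rho)=O(f)\).
\end{remark}

The epoch identifier is part of \SIF, but the \SpikeTrim update does not depend on its value. \SpikeLock needs that value only for fast recovery.

\begin{corollary}[Private counters]
\label{cor:counters}
Under the assumptions of Theorem~\ref{thm:main}, fix pairwise coprime integers \(P_1,\dots,P_n\ge K_f\). Let node \(i\) compute \(s\) and \(\kappa\) from a private counter that advances modulo \(P_i\) in every epoch. The counters are zero at a normal start and arbitrary after a corruption. Then Theorem~\ref{thm:main} still holds, except that after a corruption the time bound in (a) becomes \(K_b+\prod_iP_i\).
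\end{corollary}

\begin{proof}
Lemma~\ref{lem:safety} does not require common values of \(s\) and \(\kappa\). This gives robust validity and (b). Whenever all correct counters are zero, the next \(K_b\) epochs coincide with the start of a normal execution of Algorithm~\ref{alg:lock}. They produce agreement on a lattice point, which is permanent. At a normal start this happens at once, and (c) follows as before. After a corruption, the Chinese remainder theorem makes all correct counters zero together within \(\prod_iP_i\) epochs.
\end{proof}

\section{The tradeoff between drift and disagreement}
\label{sec:tradeoff}

We now ask what a smaller drift budget can achieve. Let \(\Phi^*(\delta)\) be the infimum of all \(\Phi\) such that some affine protocol has robust validity, has drift at most \(\delta\), and satisfies \(\limsup_rR(r)\le\Phi\) in every normal execution. Theorem~\ref{thm:main} gives \(\Phi^*(\delta)=0\) for \(\delta>\rho\).

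\begin{theorem}[Disagreement below the drift threshold]
\label{thm:tradeoff}
Assume \(f\ge1\), \(n\ge3f+1\), and \(0\le\delta<\rho<1/2\).
\begin{enumerate}
\item[(a)] For all such parameters,
\[
  \frac{2(\rho-\delta)}{1+2\rho}\le\Phi^*(\delta)\le4(\rho-\delta).
\]
\item[(b)] If \(n<4f\), then
\[
  \Phi^*(\delta)\ge\frac{4(\rho-\delta)}{1+4\rho}.
\]
If in addition \((1-2\delta)/(4(\rho-\delta))\) is an integer, then \(\Phi^*(\delta)=4(\rho-\delta)\).
\item[(c)] For every \(n\ge3f+1\), we have \(\Phi^*(0)=\min\{1,4\rho\}\).
\end{enumerate}
The lower bounds also hold for affine protocols without robust validity.
\end{theorem}

The proof occupies the next three subsections. Put
\[
  \nu=\rho-\delta,\qquad I=[\delta,1-\delta],\qquad \ell=1-2\delta.
\]
Both directions show that \(\nu\) is the effective reading error. A sender can cancel \(\delta\) of the error by moving its replica. The adversary can hide every such move and still has \(\nu\) left.

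\subsection{Spending drift on precision}

\begin{lemma}[Upper bound]
\label{lem:upper}
For every integer \(J\ge1\), some affine protocol has robust validity and drift at most \(\delta\), and eventually keeps \(R(r)\le4\nu+2^{-J}\) in every normal execution.
\end{lemma}

\begin{proof}
Node \(i\) stores an auxiliary value \(v_i\in I\), initially \(\clip(x_i(0),\delta,1-\delta)\). Let \(\Theta\) consist of the thresholds \(\delta+2\nu k\), for integers \(k\ge1\), that are smaller than \(1-\delta\). For \(\theta\in\Theta\) and \(v\in I\), define
\[
  D_\theta(v)=
  \begin{cases}
    v+\delta&\text{if }v>\theta,\\
    v-\delta&\text{if }v\le\theta.
  \end{cases}
\]
The protocol runs \(J\) frames. In a frame, the nodes treat the thresholds in increasing order. For each \(\theta\), node \(i\) walks toward \(D_\theta(v_i)\) for \(\lceil1/\rho\rceil\) epochs and so reaches it. It rests for one more epoch and records that epoch's readings as \(y^\theta_{ij}\).

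\emph{Decoding.} At the end of the frame, node \(i\) forms for every label \(j\) the set
\[
  F_{ij}=\{v\in I: |y^\theta_{ij}-D_\theta(v)|\le\rho\text{ for all }\theta\in\Theta\}.
\]
If \(v,v'\in I\) and \(v'-v>2\nu\), some threshold \(\theta\) lies strictly between them. Then \(D_\theta(v')-D_\theta(v)>2\nu+2\delta=2\rho\). Hence \(F_{ij}\) has diameter at most \(2\nu\). Put \(z_{ij}=(\inf F_{ij}+\sup F_{ij})/2\), or \(z_{ij}=1/2\) if the set is empty. For correct \(j\) we have \(v_j\in F_{ij}\), so \(|z_{ij}-v_j|\le\nu\).

\emph{Update.} Let \(z^-\) and \(z^+\) be the \((f+1)\)-th smallest and largest of these estimates. Node \(i\) applies the differential midpoint of~\cite{FCalg} with error \(\nu\). It replaces \(v_i\) by the average of
\[
  v_i^-=\min\{v_i,z^-+\nu\}\qquad\text{and}\qquad v_i^+=\max\{v_i,z^+-\nu\}.
\]
Let \(v_{\min}\), \(v^*\), and \(v_{\max}\) be the smallest, \((f+1)\)-th smallest, and largest correct auxiliary values before the update. Lemma~\ref{lem:trim} gives
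\[
  v_{\min}\le v_i^-\le v_i^+\le v_{\max},\qquad
  v_i^-\le v^*+2\nu,\qquad v_i^+\ge v^*-2\nu.
\]
The new value therefore stays in \([v_{\min},v_{\max}]\) and lies in
\[
  \left[\frac{v_{\min}+v^*}2-\nu,\ \frac{v^*+v_{\max}}2+\nu\right].
\]
This interval has length \((v_{\max}-v_{\min})/2+2\nu\). After \(J\) frames, the auxiliary range is at most \(4\nu+2^{-J}\). Each node then walks to \(v_i\) and stays there.

\emph{Validity and drift.} All moves are walks toward points of \([0,1]\), so robust validity holds. The correct auxiliary values never leave their initial range, and thus
\[
  \min\{m(0),1-\delta\}\le v_i\le\max\{M(0),\delta\}.
\]
In particular, \(v_i\in[m(0)-\delta,M(0)+\delta]\). The target \(v_i+\delta\) is used only when \(v_i>\delta\), and then \(v_i\le M(0)\). The target \(v_i-\delta\) is used only when \(v_i<1-\delta\), and then \(v_i\ge m(0)\). All targets, and hence all correct replicas, lie in \([m(0)-\delta,M(0)+\delta]\).
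\end{proof}

\subsection{Executions with constant timestamps}

Fix any affine protocol with drift at most \(\delta\). We build executions in which the timestamps never change, so that a node learns nothing after the first epoch. Each correct node receives a \emph{center} \(a\in I\). Its input is \(\iota(a)\), where \(\iota(\delta)=0\), \(\iota(1-\delta)=1\), and \(\iota(a)=a\) otherwise.

A \emph{view} \(V\) consists of a label \(i\), a center \(a\), and a number \(t_j\in I\) for each \(j\ne i\). Let \(x_V(r)\) be the replica that node \(i\) computes from input \(\iota(a)\) if it receives one event with normalized timestamp \(t_j\) from each \(j\) in every epoch. On histories that occur in no execution, let the node keep its replica, so that \(x_V\) is always defined.

A \emph{placement} is a map \(c\) from a set of at least \(n-f\) labels to \(I\). The omitted labels will be Byzantine. The view \(V\) \emph{fits} \(c\) if \(c(i)=a\) and \(|t_j-c(j)|\le\nu\) for every other \(j\) in the domain of \(c\). A \emph{scenario} is a placement together with one fitting view for each label in its domain.

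\begin{lemma}[Confinement]
\label{lem:confine}
Consider a set of scenarios. Suppose that every view used in the set occurs in a scenario where its center is the largest, and in a scenario where its center is the smallest. Then each scenario is realized by a normal execution. Its correct nodes are the domain of the placement, and the node with view \(V\) has replica \(x_V(r)\) in every epoch \(r\).
\end{lemma}

\begin{proof}
We show by induction on \(r\) that
\begin{equation}
  |x_V(r)-a|\le\delta
  \label{eq:confine}
\end{equation}
for every used view \(V\) with center \(a\). At \(r=0\) this follows from the definition of \(\iota\).

Assume it holds through epoch \(r\). In every scenario, the timestamp prescribed for a correct sender is within \(\nu\) of that sender's center. In epochs \(0,\dots,r\) it is therefore within \(\nu+\delta=\rho\) of the sender's replica. The Byzantine nodes can produce their prescribed timestamps directly. So these epochs form a legal prefix. The prefix extends to a normal execution, for instance with zero errors afterward. The drift bound thus applies to the values \(x_V(r+1)\) in every scenario.

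Take a used view \(V\) with center \(a\). If \(a=1-\delta\), then \(x_V(r+1)\le1=a+\delta\). Otherwise, take a scenario that uses \(V\) and has largest center \(a\). All its correct inputs are at most \(a\), so again \(x_V(r+1)\le a+\delta\). The lower estimate is symmetric. Hence Equation~\eqref{eq:confine} holds for all \(r\), and the prescribed timestamps are legal in every epoch.
\end{proof}

Two placements are \emph{close} if they differ by at most \(2\nu\) wherever both are defined. If \(c\) and \(c'\) are close and \(c(i)=c'(i)\), then some view of \(i\) fits both. It suffices to let \(t_j\) be the average of those values among \(c(j)\) and \(c'(j)\) that are defined, or \(1/2\) if neither is.

A placement \(c\) is \emph{quiet} if, for each \(i\) in its domain, at most \(f\) labels \(j\) in its domain satisfy \(|c(j)-c(i)|>2\nu\).

\begin{lemma}[Chains of placements]
\label{lem:chain}
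Let \(a_0<\dots<a_N\), and let \(c_1,\dots,c_N\) be quiet placements with \(\min c_k=a_{k-1}\) and \(\max c_k=a_k\). For \(1\le k<N\), suppose that \(c_k\) and \(c_{k+1}\) are close and that some label \(p_k\) has \(c_k(p_k)=c_{k+1}(p_k)=a_k\). Then some normal execution satisfies
\[
  \limsup_{r\to\infty}R(r)\ge\frac{\iota(a_N)-\iota(a_0)-2\delta}{N}.
\]
\end{lemma}

\begin{proof}
We turn each \(c_k\) into a scenario. For \(1\le k<N\), give \(p_k\) one view \(V_k\) that fits both \(c_k\) and \(c_{k+1}\), and use it in both. Its center is largest in the first and smallest in the second. These choices do not conflict, because \(p_{k-1}\) and \(p_k\) have different centers in \(c_k\).

Now let \(i\) be any label of \(c_k\) that has no view there yet. Let \(c'\) be the constant placement with value \(c_k(i)\) that omits exactly the labels \(j\) in the domain of \(c_k\) with \(|c_k(j)-c_k(i)|>2\nu\). Since \(c_k\) is quiet, \(c'\) omits at most \(f\) labels. It is close to \(c_k\). Give \(i\) a view that fits both. Add a scenario on \(c'\) in which \(i\) has this view and every other node receives only the timestamp \(c_k(i)\). In this scenario each center is both largest and smallest.

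The resulting set satisfies the hypothesis of Lemma~\ref{lem:confine}. Let \(R_k(r)\) be the range in the execution on \(c_k\). Let \(V_0\) be a view with center \(a_0\) in the scenario on \(c_1\), and let \(V_N\) be a view with center \(a_N\) in the scenario on \(c_N\). Both were chosen in the second step, so each also occurs in an execution with equal correct inputs. The drift bound gives \(x_{V_0}(r)\le\iota(a_0)+\delta\) and \(x_{V_N}(r)\ge\iota(a_N)-\delta\). Since \(V_{k-1}\) and \(V_k\) occur together on \(c_k\), every epoch satisfies
\[
  \sum_{k=1}^NR_k(r)\ge\sum_{k=1}^N\bigl(x_{V_k}(r)-x_{V_{k-1}}(r)\bigr)
  \ge\iota(a_N)-\iota(a_0)-2\delta.
\]
Some \(R_k(r)\) is therefore at least the claimed bound for infinitely many \(r\).
\end{proof}

\subsection{Three chains}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
The upper bounds follow from Lemma~\ref{lem:upper} and from \(R(r)\le1\). For the lower bounds in (a) and (b), put \(a_k=\delta+k\ell/N\). Lemma~\ref{lem:chain} then gives the bound \(\ell/N\). Note that \(\nu/\ell\le\rho\), because \(\rho<1/2\).

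For (a), take \(N=\lceil\ell/(2\nu)\rceil\), and put \(p_k=1+(k\bmod3)\) for every integer \(k\). Let \(c_k\) omit \(p_{k-2}\), give the center \(a_{k-1}\) to \(p_{k-1}\), and give \(a_k\) to all other labels. This placement is quiet because \(\ell/N\le2\nu\). On the common domain of \(c_k\) and \(c_{k+1}\), the first equals \(a_k\) and the second equals \(a_k\) or \(a_{k+1}\). So they are close, and both give \(a_k\) to \(p_k\). Hence
\[
  \Phi^*(\delta)\ge\frac\ell N\ge\frac{2\nu}{1+2\nu/\ell}\ge\frac{2\nu}{1+2\rho}.
\]

For (b), take \(N=\lceil\ell/(4\nu)\rceil\) and put \(h=n-3f\), so that \(1\le h<f\). Partition the labels into sets \(X_1,Y_1,Z_1,O_1\) of sizes \(f,h,f,f\). Given the \(k\)-th partition, choose \(Y_{k+1}\subset Z_k\) of size \(h\) and put
\[
  X_{k+1}=Y_k\cup(Z_k\setminus Y_{k+1}),\qquad Z_{k+1}=O_k,\qquad O_{k+1}=X_k.
\]
This is again a partition with the same sizes. Let \(c_k\) omit \(O_k\) and take the values \(a_{k-1}\) on \(X_k\), \((a_{k-1}+a_k)/2\) on \(Y_k\), and \(a_k\) on \(Z_k\).

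Since \(\ell/(2N)\le2\nu\), two centers can differ by more than \(2\nu\) only between \(X_k\) and \(Z_k\). Both sets have size \(f\), so \(c_k\) is quiet. The common domain of \(c_k\) and \(c_{k+1}\) is \(Y_k\cup Z_k\). Each center there changes by \(0\) or \(\ell/(2N)\), so the placements are close. The set \(Z_k\setminus Y_{k+1}\) is nonempty, and any of its labels can serve as \(p_k\). Hence
\[
  \Phi^*(\delta)\ge\frac\ell N\ge\frac{4\nu}{1+4\nu/\ell}\ge\frac{4\nu}{1+4\rho}.
\]
If \(\ell/(4\nu)\) is an integer, then \(\ell/N=4\nu\).

For (c), let \(\delta=0\), \(N=1\), \(a_0=0\), and \(a_1=\min\{1,4\rho\}\). Give node~1 the center \(0\), node~2 the center \(a_1\), and all other nodes the center \(a_1/2\). This placement is quiet because \(f\ge1\). Lemma~\ref{lem:chain} gives the bound \(a_1\).
\end{proof}

Substituting \(\rho=\omega/L\) turns the threshold into a timing test.

\begin{corollary}[Timing budget for exact agreement]
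\label{cor:budget}
Assume \(f\ge1\), \(n\ge3f+1\), and \(0<\omega<L/2\). Let \(\tau>0\) be the permitted drift. If \(L>\omega/\tau\), then \SpikeLock with \(\delta=\min\{\tau,2\rho\}\) reaches exact agreement with drift at most \(\tau\). If \(L<\omega/\tau\), no affine protocol with drift at most \(\tau\) has \(R(r)\to0\) in every normal execution.
\end{corollary}

For comparison, the test in~\cite[Corollary~6.5]{FDTA} asks for a window longer by the factor \(2(n-2f)/(n-3f)\). It certifies an asymptotic range of \(\tau\) and gives no time-independent drift bound.

\section{Implementation implications and limitations}
\label{sec:discussion}

\subsection{Communication and local cost}

\SpikeLock changes only the update rule of \SpikeTrim. The spike, the admission rule, and the timing decoder are the same. An update needs two order statistics and a constant number of roundings, so it takes \(O(n)\) operations. The schedule depends on the epoch identifier only modulo \(9n\). Any validated upper bound on the reading error that is below \(1/2\) can serve as \(\rho\).

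\subsection{Limitations}

The agreed value is a lattice point, so even equal inputs may move by up to \(\delta\). For \(n\) much larger than \(f\), \SpikeTrim shrinks a wide initial range faster, since \SpikeLock halves it only once in nine epochs. As in~\cite{FDTA}, we assume a fixed Byzantine set, complete visibility, a working lower layer, and exact arithmetic. We report no simulations or hardware measurements.

The lower bounds concern deterministic protocols and adversarial timing errors. They do not cover encoders that detach the spike from the replica. The protocol of Lemma~\ref{lem:upper} uses extra memory and does not recover from corruption. For \(n\ge4f\) and \(0<\delta<\rho\), the bounds of Theorem~\ref{thm:tradeoff} differ by the factor \(2(1+2\rho)\). At \(\delta=\rho\), monotonicity gives \(\Phi^*(\rho)=0\), but we do not determine whether this infimum is attained.

\section{Conclusion}

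Bounded timing error does not force lasting disagreement on the spike-time interface. For \(n\ge3f+1\) and \(0<\rho<1/2\), any drift budget above \(\rho\) permits exact and self-stabilizing agreement with one spike per epoch and one stored scalar. If \(f\ge1\), a budget \(\delta<\rho\) leaves deterministic affine protocols with an optimal disagreement of order \(\rho-\delta\). For \(n<4f\), the leading constant is four as \(\rho\to0\).

Three questions remain. The first is the exact tradeoff for \(n\ge4f\). The second is the best range that a self-stabilizing protocol can achieve below the threshold. The third is whether recovery can take linear time without a common epoch number.

\end{document}
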